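# Sketch-and-Restart without Subspace Embeddings: Convergence with a Sketching Dimension Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restarted sketched Krylov methods for $f(A)b$, where $f$ is a Stieltjes function and $A$ is positive real. Existing guarantees require the distortion of the sketch to shrink as the condition number grows. We show that this requirement disappears if a new complex Gaussian sketch is drawn in every cycle. For restart length $m$, the sketched harmonic Arnoldi method converges geometrically for every positive real matrix with $O(m)$ rows, where the constant depends only on a Péclet number of $A$. If the skew-Hermitian part $K$ satisfies $\|KA^{-1}\|\le\sin\psi$ with $\psi<\pi/4$, then $m+O(1)$ rows suffice, and $m+1$ rows suffice when $\tan\psi<1/2$. The angle $\pi/4$ is sharp. We also prove that the restarted sketched Arnoldi method converges with $m+1$ rows for every Hermitian positive definite matrix. Finally, reusing one sketch can make the harmonic method stagnate on a Hermitian positive definite matrix, whatever the distribution of the sketch.

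## 1. Introduction

We are concerned with approximating $f(A)b$ for a large matrix $A\in\mathbb C^{N\times N}$, a vector $b\in\mathbb C^N$, and a Stieltjes function $f$, such as $z^{-1}$, $z^{-1/2}$, or $\log(1+z)/z$.

Two techniques limit the cost of Krylov methods for this problem. *Restarting* keeps only $m$ basis vectors at a time [5, 9]. The restarted Arnoldi method converges for Hermitian positive definite matrices, and its harmonic variant converges for positive real matrices [10]. *Randomized sketching* imposes the orthogonality conditions after multiplication by a random matrix $S\in\mathbb C^{s\times N}$ [2, 14, 16].

Guidotti et al. [12] combined the two techniques and examined convergence experimentally. Güttel, Liu, and Nyman [13] developed quadrature-based restarted sketched Arnoldi (sArnoldi) and sketched harmonic Arnoldi (sHmArnoldi) methods, and proved a conditional convergence theorem for the latter. That theorem assumes that $S$ embeds the Krylov subspace of every cycle with a small distortion $\varepsilon$, and that all sketched harmonic Ritz values have positive real part. For a Hermitian matrix with condition number $\kappa$, their sufficient condition includes $\varepsilon<1/\kappa$, which calls for about $m\kappa^2$ rows. Their experiments succeed with $s=4m$ on a problem with $\kappa\approx10^5$.

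We ask whether $s$ has to depend on $\kappa$ at all. The answer turns on whether the sketch is redrawn, and on the size of the skew-Hermitian part $K$ of $A$ relative to its Hermitian part $H$. We measure this size by $\|KA^{-1}\|$ or by the *Péclet number*

$$\chi=\|KH^{-1/2}\|\,\|H^{-1/2}\|.$$

For convection–diffusion problems such as the one in [13], $\chi$ stays bounded under mesh refinement while $\kappa\to\infty$. Table 1 summarizes the results.

**Table 1.** Overview of the results. Redrawn sketches are complex Gaussian.

| Method | Sketch | Matrix | Rows | Outcome |
|---|---|---|---|---|
| sHmArnoldi | redrawn | any positive real | $O(m\max\{1,\chi\}^{10})$ | converges (Theorem 3.5) |
| sHmArnoldi | redrawn | $\lVert KA^{-1}\rVert\le\sin\psi$, $\psi<\pi/4$ | $s>m+\frac1{2(1-\tan\psi)}$ | converges (Theorem 3.5) |
| sArnoldi | redrawn | Hermitian positive definite | $s\ge m+1$ | converges (Theorem 4.2) |
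| sHmArnoldi | redrawn | $\lVert KA^{-1}\rVert=\sin\psi$, $\psi>\pi/4$ | any fixed $s$ | can diverge (Theorem 5.1) |
| sHmArnoldi | reused | Hermitian positive definite | any $s<N$ | can stagnate (Theorem 5.2) |

Sketched GMRES is usually analyzed by comparing its residual norm with that of GMRES [4, 13, 16]. This comparison cannot give our results. Sketching multiplies the expected squared residual norm by $s/(s-m)$, whereas a GMRES cycle may reduce it only by a factor close to one. We work in weaker norms, in which the sketching error and the progress of GMRES are governed by the same quantity: the real part of the sum of the reciprocal harmonic Ritz values. The condition number then cancels from the comparison.

Several ingredients come from earlier work. The reduction to collinear shifted residuals follows [8, 10, 13]. The law of Gaussian sketched least squares is known [1, 6, 17], and Zhou and Tisseur [17] use it to study Ritz values in a single Arnoldi run. Lemma 3.1 is a quantitative non-Hermitian version of the monotonicity of the MINRES energy error [7]. Benefits of fresh sketches for ridge regression are studied in [15]. Grigori et al. [11] take another route and remove the effect of sketching by an additional least squares solve.

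Section 2 defines the methods and collects two probabilistic tools. Sections 3 and 4 analyze the sHmArnoldi and sArnoldi methods. Section 5 contains the negative results, and Section 6 concludes.

Our notation is as follows. Norms are Euclidean or spectral, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms, and $\|v\|_M^2=v^*Mv$. We write $\operatorname{Re}B=(B+B^*)/2$, so that $H=\operatorname{Re}A$ and $K=A-H$. Throughout, $A$ is positive real, meaning $H\succ0$, and

$$\lambda=\lambda_{\min}(H),\qquad \rho=\lambda_{\min}(\operatorname{Re}A^{-1}),\qquad \kappa=\frac1{\lambda\rho}.$$

Then $\|A^{-1}\|\le1/\lambda$ and $\|A\|\le1/\rho$. Hence $\kappa\ge1$, and $\kappa$ is the usual condition number when $A$ is Hermitian.

## 2. Restarted Krylov methods with redrawn sketches

As in the analysis of [13], we assume exact arithmetic and exact quadrature. We also assume $s\ge m+1$ and $\dim\mathcal K_{m+1}(A,b)=m+1$, where $\mathcal K_m(A,b)=\operatorname{span}\{b,\dots,A^{m-1}b\}$.

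### 2.1. Polynomial form of the methods

A Stieltjes function has the form

$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad \mu\ge0,\qquad\int_0^\infty\frac{d\mu(t)}{1+t}<\infty .$$

Let $r_0=b$. Cycle $k$ uses a sketch $S_k$ to determine a polynomial $p_k$ of degree at most $m$ with $p_k(0)=1$. The residual $r_k=p_k(A)r_{k-1}$ is required to satisfy

$$
\begin{aligned}
S_kr_k&\perp S_kA\,\mathcal K_m(A,r_{k-1})&&\text{(sHmArnoldi)},\\
S_kr_k&\perp S_k\,\mathcal K_m(A,r_{k-1})&&\text{(sArnoldi)}.
\end{aligned}\tag{2.1}
$$

The first condition says that $r_k$ is the sketched GMRES residual. The zeros of $p_k$ are the sketched (harmonic) Ritz values, and $r_k$ is a multiple of the restart vector in [13].

Put $P_k=p_1\cdots p_k$. The approximation after $k$ cycles is $f_k=q(A)b$, where $q$ interpolates $f$ at the zeros of $P_k$. If none of these zeros lies in $(-\infty,0]$, the error representation of [9] and [13, Section 3] reads

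$$f(A)b-f_k=\int_0^\infty\frac{(A+tI)^{-1}r_k}{P_k(-t)}\,d\mu(t).$$

Since $\|(A+tI)^{-1}\|\le1/(\lambda+t)$, it follows that

$$\|f(A)b-f_k\|\le\frac{f(\lambda)\,\|r_k\|}{\inf_{t\ge0}|P_k(-t)|}.\tag{2.2}$$

Except in Section 5.2, the matrices $S_k$ are independent and have independent standard complex Gaussian entries. Their scaling does not affect (2.1). We use the following known result [17, Theorem B.1 and the proof of Proposition 2.1].

**Lemma 2.1 (Gaussian sketched least squares).** *Let $[Q\ \ v]\in\mathbb C^{N\times(m+1)}$ have orthonormal columns, and let $S\in\mathbb C^{s\times N}$ be complex Gaussian. The minimizer $\xi$ of $\|S(v+Q\xi)\|$ is distributed as $\Gamma^{-1/2}$ times a standard complex Gaussian vector, where $\Gamma\sim\operatorname{Gamma}(s-m+1,1)$ is independent of that vector.*

In particular, $\mathbb E\xi=0$, $\mathbb E\xi\xi^*=I/(s-m)$, and the density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-s-1}$.

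The methods almost surely do not break down. The pivots of the basis processes in [13] are nonzero unless certain polynomials in the real and imaginary parts of $S_k$ vanish. Because $A$ is positive real, these polynomials are nonzero when $S_k$ is isometric on the Krylov subspace. Moreover, by Lemma 2.1, $p_k$ almost surely has degree $m$ and vanishes at no eigenvalue of $A$. Thus $\dim\mathcal K_{m+1}(A,r_k)=m+1$ for all $k$.

### 2.2. Bounds that are uniform in the shift

Sketched Ritz values can come arbitrarily close to the negative real axis. We will first bound $|P_k(-t)|$ from below for fixed $t$ and then apply the next lemma.

**Lemma 2.2 (From one shift to all shifts).** *Let $Z_1,\dots,Z_k:[0,\infty)\to\mathbb C$ be random continuously differentiable functions, almost surely nonzero at each fixed point. Let $\omega>0$ satisfy $\Lambda=\int_0^\infty\omega<\infty$, and suppose that*

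$$\mathbb E\Bigl(\frac1{|Z_j(t)|}\int_t^{t'}|Z_j'|\Bigr)^{4/3}\le\Bigl(\int_t^{t'}\omega\Bigr)^{4/3}\qquad(0\le t<t'\le\infty).\tag{2.3}$$

*Then almost surely no $Z_j$ has a zero. Moreover, let $W=R\prod_j|Z_j|$, where $R$ is a positive nondecreasing random function. If $\mathbb P\{W(t)\le w\}\le\eta\le1$ for every $t$, then*

$$\mathbb P\{\inf W<w/2\}\le\bigl(2+k(2k\Lambda)^{4/3}\bigr)\eta^{1/4}.$$

*Proof.* Divide $[0,\infty)$ into $n$ intervals of $\omega$-mass $\Lambda/n$, with left endpoints $t_i$. Apply Markov's inequality to (2.3). Outside an event of probability at most $k(2k\Lambda)^{4/3}n^{-1/3}$, each $Z_j$ varies by at most $|Z_j(t_i)|/(2k)$ on the $i$th interval, for every $i$. Letting $n\to\infty$ proves the first claim.

Outside the same event, $W\ge(1-1/(2k))^kW(t_i)\ge W(t_i)/2$ on the $i$th interval. Also, $\min_iW(t_i)>w$ except with probability at most $n\eta$. Take $n=\lceil\eta^{-3/4}\rceil$. ∎

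To verify (2.3), we condition on the earlier cycles and on $\Gamma$, and write $\|\cdot\|_{L^p}$ for the conditional norms. By the inequalities of Hölder and Minkowski, it suffices to show that

$$\|1/Z_j(t)\|_{L^{8/5}}\,\|Z_j'(t')\|_{L^8}\le\Theta\,\omega(t')\quad\text{for all }t,t',\qquad\mathbb E\,\Theta^{4/3}\le1.\tag{2.4}$$

The variables concerned will be conditionally complex Gaussian. Such a variable $Z$, with any mean, satisfies

$$\|Z\|_{L^8}\le C\|Z\|_{L^2},\qquad\|1/Z\|_{L^{8/5}}\le C/\|Z\|_{L^2},\tag{2.5}$$

with an absolute constant $C$. For the second bound, normalize $\|Z\|_{L^2}=1$. Either the variance or the squared modulus of the mean is at least $1/2$. In both cases the density of $Z$ is bounded by an absolute constant on $|z|\le1/4$, where $|z|^{-8/5}$ is integrable.

## 3. Convergence analysis of the restarted sHmArnoldi method

We bound the numerator of (2.2) in Sections 3.1–3.3 and the denominator in Section 3.4.

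### 3.1. One restart cycle

Fix the current residual $r$. Let $Q$ be an orthonormal basis of $A\mathcal K_m(A,r)$, and let

$$\hat r=(I-QQ^*)r=\hat p(A)r$$

be the unsketched GMRES residual. Every polynomial $q$ of degree at most $m$ satisfies

$$(I-QQ^*)q(A)r=q(0)\hat r.\tag{3.1}$$

Define $X=A^{-1}Q$, $G=Q^*X$, $D=X^*HX$, and $J=\operatorname{tr}D$. The columns of $X$ span $\mathcal K_m(A,r)$, and there is a row vector $\ell$ such that

$$X=\hat r\ell+QG,\qquad G=D-X^*KX,\qquad D=Q^*(\operatorname{Re}A^{-1})Q\succeq\rho I.\tag{3.2}$$

The matrix $G$ is the compression of $A^{-1}$ to $\mathcal K_m(A^{-1},A^mr)=\operatorname{range}Q$. Its characteristic polynomial, evaluated at $A^{-1}$, therefore maps $A^mr$ to a vector orthogonal to $Q$. This gives the classical formula $\hat p(z)=\det(I-zG)$. The eigenvalues $\nu_i$ of $G$ satisfy $\operatorname{Re}\nu_i\ge\rho$ and $\sum_i\operatorname{Re}\nu_i=J$. Hence $|\hat p(-t)|$ is nondecreasing for $t\ge0$, and

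$$|\hat p(-t)|\ge\max\{1+tJ,\ (1+t\rho)^m\}.\tag{3.3}$$

If $|v^*Kv|\le\tau\,v^*Hv$ for all $v$, then $\|D^{-1/2}GD^{-1/2}\|\le\sqrt{1+\tau^2}$ and $|\operatorname{Im}\nu_i|\le\tau\operatorname{Re}\nu_i$. Since $\|D\|\le J$, we obtain

$$\sum_i|\nu_i|\le\sqrt{1+\tau^2}\,J,\qquad\|Gv\|^2\le(1+\tau^2)J\,\|Xv\|_H^2,\qquad\|G\|_F\le\sqrt{1+\tau^2}\,J.\tag{3.4}$$

By Lemma 2.1, the next sketched residual is $r_+=\hat r+\|\hat r\|Q\xi$. Thus, for every $M\succ0$,

$$\mathbb E\|r_+\|_M^2=\|\hat r\|_M^2+\frac{\|\hat r\|^2\operatorname{tr}(Q^*MQ)}{s-m}.\tag{3.5}$$

### 3.2. Two energy inequalities for GMRES

For $M=\operatorname{Re}A^{-1}$, the last term of (3.5) equals $J\|\hat r\|^2/(s-m)$. The following lemma shows that GMRES gains a fixed multiple of $J\|\hat r\|^2$.

**Lemma 3.1 (Decrease of the energy norm).** *Let $\|KA^{-1}\|\le\sin\psi$ with $0\le\psi<\pi/4$, and let $M=\operatorname{Re}A^{-1}$. Then*

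$$\|r\|_M^2-\|\hat r\|_M^2\ge2(1-\tan\psi)\,J\|\hat r\|^2 .$$

*Proof.* If $Kv=i\tau Hv$ with $v\ne0$ and $\tau$ real, then $|\tau|/\sqrt{1+\tau^2}=\|Kv\|/\|Av\|\le\sin\psi$. Hence (3.4) holds with $\tau=\tan\psi$.

Write $r=\hat r+Ax$, where $x=q(A)r$ and $q(z)=(1-\hat p(z))/z$. Let $x=Xv$. Since $q(0)=\operatorname{tr}G$, equations (3.1) and (3.2) give the orthogonal decomposition

$$x=(\operatorname{tr}G)\hat r+QGv .$$

Put $a=\|x\|_H^2$ and $c=J\|\hat r\|^2$. Then $\operatorname{Re}(\hat r^*x)=c$, and (3.4) yields $\|x\|^2\|\hat r\|^2\le c(a+c)\sec^2\psi$. Expanding $\operatorname{Re}(r^*A^{-1}r)$ and using $A^*=A-2K$, we find

$$\|r\|_M^2-\|\hat r\|_M^2=a+2c-2\operatorname{Re}(x^*KA^{-1}\hat r)\ge a+2c-2\tan\psi\sqrt{c(a+c)}.$$

Because $2\sqrt{c(a+c)}\le a+2c$, the right-hand side is at least $(1-\tan\psi)(a+2c)$. ∎

For a general positive real matrix we use a shifted norm.

**Lemma 3.2 (Decrease of a shifted energy norm).** *Suppose that $\lambda=1$ and that $\|Kv\|\le\chi\|v\|_H$ for all $v$, where $\chi\ge1$. Let $\sigma=(432\chi^5)^2$, $M=(H+\sigma I)^{-1}$, and $J_\sigma=\min\{J,1/\sigma\}$. Then*

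$$\|r\|_M^2-\|\hat r\|_M^2\ge\tfrac14J_\sigma\|\hat r\|_{HM}^2 .$$

*Proof.* The bounds (3.4) hold with $\sqrt{1+\tau^2}\le\sqrt2\chi$. Set

$$u=M\hat r,\qquad E=\|\hat r\|_{HM}^2=\|\hat r\|^2-\sigma\|\hat r\|_M^2=\|Hu\|^2+\sigma\|u\|_H^2,$$

and

$$w=\frac1{\hat p(-\sigma)},\qquad T=\frac{1-w}\sigma,\qquad g=\frac{1-|w|^2}\sigma .$$

By (3.3),

$$g\ge\frac J{1+\sigma J}\ge\max\{J_\sigma/2,\ |w|J\}.\tag{3.6}$$

*Step 1: expansion of the norm.* Let $x=q(A)r$ with $q(z)=(1-w\hat p(z))/(z+\sigma)$, and write $x=Xv$. Then

$$r=(H+\sigma I)x+(Kx+w\hat r),\qquad x=T\hat r+y,\qquad y=QGv\perp\hat r .$$

Put $a=\|x\|_H^2+\sigma\|y\|^2$. Using $\operatorname{Re}(x^*Kx)=0$ and $\sigma|T|^2+2\operatorname{Re}(\bar Tw)=g$, we obtain

$$\|r\|_M^2-\|\hat r\|_M^2=a+gE+\|Kx\|_M^2-2\operatorname{Re}(w\,x^*Ku).$$

Now $x=(1-w)u+e$ with $e=THu+y$. Write $u^*Ku=ic$ with $c$ real. Since $|w|\le1$,

$$\|r\|_M^2-\|\hat r\|_M^2\ge a+gE+2c\operatorname{Im}w-2|e^*Ku|.\tag{3.7}$$

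*Step 2: the last term.* The number $w$ is the product of the factors $(1+\sigma\nu_i)^{-1}$, each of modulus at most one. Therefore $|1-w|\le\min\{2,\sigma\sum_i|\nu_i|\}$. From (3.4) and (3.6),

$$|T|\le4\chi g,\qquad\|y\|^2\le\min\{1/\sigma,\,2\chi^2J\}\,a\le4\chi^2ga .$$

Since $\|Hu\|\le\sqrt E$ and $\|Ku\|\le\chi\sqrt{E/\sigma}$, it follows that

$$2|e^*Ku|\le\frac{\chi^2}{\sqrt\sigma}\bigl(8gE+4\sqrt{agE}\bigr)\le\tfrac14(a+gE).\tag{3.8}$$

*Step 3: the phase of $w$.* Write $w=|w|e^{-i\varphi}$. We claim that

$$\operatorname{sign}(c)\sin\varphi\le\frac{\sigma J}{8\chi}.\tag{3.9}$$

We may assume $\sigma J<8\chi$. Then (3.4) gives $\|G\|_F\le4\chi^{3/2}\sqrt{J/\sigma}$. Multiply $\hat r\ell=X-QG$ by $(HM)^{1/2}$ and use $HM\preceq H/\sigma$ and $HM\preceq I$. This gives

$$\sqrt E\,\|\ell\|\le\sqrt{J/\sigma}+\|G\|_F\le5\chi^{3/2}\sqrt{J/\sigma}.$$

The matrix $X_0=\sigma u\ell$ has rank at most one, and $X-X_0=Hu\ell+QG$. Hence

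$$\|X-X_0\|_F\le9\chi^{3/2}\sqrt{J/\sigma},\qquad\|KX\|_F\le\chi\sqrt J,\qquad\|KX_0\|_F\le5\chi^{5/2}\sqrt J .$$

Consequently,

$$\|X^*KX-X_0^*KX_0\|_1\le\|X-X_0\|_F\bigl(\|KX\|_F+\|KX_0\|_F\bigr)\le\frac{54\chi^4J}{\sqrt\sigma}=\frac J{8\chi}.$$

With $W=(I+\sigma D)^{-1/2}$, define the Hermitian matrices

$$Y=i\sigma WX^*KXW,\qquad Y_0=i\sigma WX_0^*KX_0W=-\sigma^3c\,W\ell^*\ell W .$$

Since $I+\sigma G=W^{-1}(I+iY)W^{-1}$ and $1/w=\det(I+\sigma G)$, we may take $\varphi=\operatorname{tr}\arctan Y$. Put $\varphi_0=\operatorname{tr}\arctan Y_0$. The matrix $Y_0$ has at most one nonzero eigenvalue, whose sign is opposite to that of $c$. Thus $\operatorname{sign}(c)\sin\varphi_0\le0$.

Lidskii's theorem [3, Section III.4] bounds the sum of the distances between the ordered eigenvalues of $Y$ and $Y_0$ by $\|Y-Y_0\|_1$. Hence $|\varphi-\varphi_0|\le\sigma J/(8\chi)$, which proves (3.9).

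Finally, $|c|\le\chi\|u\|_H^2\le\chi E/\sigma$. By (3.9) and (3.6),

$$2c\operatorname{Im}w\ge-\tfrac14|w|JE\ge-\tfrac14gE .$$

Together with (3.7) and (3.8), this shows that the decrease is at least $gE/2\ge J_\sigma E/4$. ∎

### 3.3. Convergence of the residuals

**Theorem 3.3 (Mean square convergence).** *Let $A$ be positive real, and suppose that one of the following conditions holds.*

*(i) We have $\|KA^{-1}\|\le\sin\psi$ with $0\le\psi<\pi/4$, and $s>m+1/\theta$, where $\theta=2(1-\tan\psi)$. In this case put*

$$\gamma=\Bigl(\theta-\frac1{s-m}\Bigr)\frac m{\kappa+\theta m}.$$

*(ii) We have $s\ge(1+64\sigma)m$, where $\sigma=432^2\max\{1,\chi\}^{10}$ and $\chi$ is the Péclet number of $A$. In this case put*

$$\gamma=\frac1{10}\min\Bigl\{\frac m\kappa,\frac1\sigma\Bigr\}.$$

*Then the restarted sHmArnoldi residuals satisfy*

$$\mathbb E\|r_k\|^2\le\kappa(1-\gamma)^k\|b\|^2 .$$

*Proof.* In case (i), take $M=\operatorname{Re}A^{-1}$ and $\beta=J\|\hat r\|^2/\|\hat r\|_M^2$. Since $J\ge m\rho$ and $M\preceq I/\lambda$, we have $\beta\ge m/\kappa$. By (3.5) and Lemma 3.1,

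$$\frac{\mathbb E\|r_+\|_M^2}{\|r\|_M^2}\le\frac{1+\beta/(s-m)}{1+\theta\beta}\le1-\gamma,$$

because the middle expression decreases with $\beta$.

In case (ii), scale $A$ so that $\lambda=1$. This changes neither $\chi$, $\kappa$, nor the residuals. Use the notation of Lemma 3.2, with $\max\{1,\chi\}$ in place of $\chi$. We have $\operatorname{tr}(Q^*MQ)\le m/\sigma$ and

$$\operatorname{tr}(Q^*MQ)=\|M^{1/2}(H+K)X\|_F^2\le\bigl(\sqrt J+\chi\sqrt{J/\sigma}\bigr)^2\le4J .$$

Thus $\operatorname{tr}(Q^*MQ)\le4mJ_\sigma$. Also $\|\hat r\|^2\le(1+\sigma)E\le2\sigma E$, so the last term of (3.5) is at most $J_\sigma E/8$. Since $HM\succeq M$, the number $\beta=J_\sigma E/\|\hat r\|_M^2$ is at least $\min\{m/\kappa,1/\sigma\}$. Hence

$$\frac{\mathbb E\|r_+\|_M^2}{\|r\|_M^2}\le\frac{1+\beta/8}{1+\beta/4}\le1-\gamma .$$

In both cases $M$ is independent of the cycle and has condition number at most $\kappa$. Iterating the conditional estimate completes the proof. ∎

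Theorem 3.3 is also a convergence theorem for restarted sketched GMRES. Its proof uses only the mean and covariance of $\xi$.

### 3.4. Convergence for Stieltjes functions

We need a bound on fractional negative moments. If the law of $\zeta\in\mathbb C$ is invariant under rotations and $0<a\le1/2$, then

$$\mathbb E|1+\zeta|^{-a}\le1+a^2\min\{1,\mathbb E|\zeta|^2\}.\tag{3.10}$$

Indeed, by Parseval's identity the mean of $|1+\zeta|^{-a}$ on the circle $|\zeta|=\varrho\le1$ is $\sum_{n\ge0}\binom{-a/2}{n}^2\varrho^{2n}$. For $\varrho>1$ it is at most its value at $\varrho=1$. For $n\ge1$ the quotient $|\binom{-a/2}n|/a$ is nondecreasing in $a$, so

$$\sum_{n\ge1}\binom{-a/2}n^2\le4a^2\bigl({}_2F_1(\tfrac14,\tfrac14;1;1)-1\bigr)\le a^2 .$$

Here Gauss's formula gives ${}_2F_1(\frac14,\frac14;1;1)=1.180\ldots$. This proves (3.10).

**Lemma 3.4 (Lower bound on the negative real axis).** *There is an absolute constant $C$ such that, for every positive real $A$, every $s\ge m+1$, every $k\ge1$, and $0\le h\le2km/(9\kappa)$,*

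$$\mathbb P\Bigl\{\inf_{t\ge0}|P_k(-t)|<\tfrac12e^{-h}\Bigr\}\le C\kappa k^3e^{-h/8}.$$

*Almost surely, no $P_k$ has a zero in $(-\infty,0]$.*

*Proof.* Consider one cycle, with $r_+=p(A)r$, and define

$$Z(t)=1-t\|\hat r\|\,\ell(I+tG)^{-1}\xi .$$

By (3.2), $(A+tI)X=Q(I+tG)+t\hat r\ell$. Applying this identity to $\|\hat r\|(I+tG)^{-1}\xi$ shows that $r_+-Z(t)\hat r$ belongs to $(A+tI)\mathcal K_m(A,r)$. Therefore

$$p(-t)=\hat p(-t)Z(t).\tag{3.11}$$

For $v\in\mathbb C^m$ we have $\|\hat r\|^2|\ell v|^2\le\|Xv\|^2\le v^*Dv/\lambda$. We also have $\|(I+tG)v\|^2\ge(1/J+2t)\,v^*Dv$. It follows that

$$\|\hat r\|^2\|\ell(I+tG)^{-1}\|^2\le\frac J{\lambda(1+2tJ)}.\tag{3.12}$$

Let $L=\log|\hat p(-t)|$. By (3.12) and (3.3),

$$\mathbb E|Z(t)-1|^2\le\frac t\lambda\,\frac{tJ}{1+2tJ}\le\frac t\lambda\log(1+tJ)\le\frac{tL}\lambda .$$

Thus (3.10) gives

$$\mathbb E|p(-t)|^{-a}\le\exp\bigl(-aL+a^2\min\{1,tL/\lambda\}\bigr),\qquad L\ge m\log(1+t\rho).$$

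We choose $a$ according to $t$.

- For $t\le\lambda$, take $a=1/2$. The bound is at most $1$.
- For $\lambda<t\le1/\rho$, take $a=\lambda/(2t)$. Since $L\ge mt\rho\log2$, the bound is at most $e^{-aL/2}\le e^{-m/(9\kappa)}$.
- For $t>1/\rho$, take $a=1/3$. Since $L\ge m\log2\ge2m/3$, the bound is at most $e^{-L/6}\le e^{-m/(9\kappa)}$.

These choices do not depend on $r$. Iterating over the cycles and using Markov's inequality, we obtain, for every $t\ge0$,

$$\mathbb P\{|P_k(-t)|\le e^{-h}\}\le\max\{e^{-h/2},e^{-km/(9\kappa)}\}=e^{-h/2}.$$

It remains to apply Lemma 2.2. Given the earlier cycles and $\Gamma$, the variable $Z(t)$ is Gaussian with mean $1$. The derivative $Z'(t)=-\|\hat r\|\ell(I+tG)^{-2}\xi$ is centered Gaussian. By (3.12) and $\|(I+tG)^{-1}\|\le1/(1+t\rho)$,

$$\|Z'(t)\|_{L^2}\le\Gamma^{-1/2}(\lambda t)^{-1/2}(1+t\rho)^{-1}.$$

Since $\mathbb E\Gamma^{-2/3}\le(\mathbb E\Gamma^{-1})^{2/3}\le1$, the bounds (2.5) give (2.4) with

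$$\Theta=\Gamma^{-1/2},\qquad\omega(t)=C(\lambda t)^{-1/2}(1+t\rho)^{-1},\qquad\Lambda=C\pi\sqrt\kappa .$$

Let $R(t)$ be the product of the nondecreasing factors $|\hat p(-t)|$ of the $k$ cycles. By (3.11), Lemma 2.2 applies to $W(t)=|P_k(-t)|$ and proves both claims. ∎

**Theorem 3.5 (Convergence of the restarted sHmArnoldi method).** *Assume condition (i) or (ii) of Theorem 3.3, with the corresponding $\gamma$. Almost surely all approximations $f_k$ are defined. For each $k\ge1$, with probability at least $1-C\kappa k^3e^{-\gamma k/72}$,*

$$\|f(A)b-f_k\|\le2\sqrt\kappa\,f(\lambda)\,\|b\|\,e^{-\gamma k/4}\tag{3.13}$$

*holds simultaneously for all Stieltjes functions $f$. Here $C$ is an absolute constant. Moreover, almost surely,*

$$\limsup_{k\to\infty}\|f(A)b-f_k\|^{1/k}\le\sqrt{1-\gamma}.$$

*Proof.* By Theorem 3.3 and Markov's inequality, $\|r_k\|\le\sqrt\kappa\,e^{-3\gamma k/8}\|b\|$ except with probability at most $e^{-\gamma k/4}$. In both cases $\gamma\le2m/\kappa$, so Lemma 3.4 applies with $h=\gamma k/9$. Since $3/8-1/9>1/4$, (2.2) gives (3.13).

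For the last claim, fix a small $\eta>0$. Theorem 3.3, Lemma 3.4 with $h=\eta k$, and the Borel–Cantelli lemma show that almost surely, for all large $k$,

$$\|r_k\|\le(1-\gamma)^{k/2}e^{\eta k}\|b\|,\qquad\inf_{t\ge0}|P_k(-t)|\ge\tfrac12e^{-\eta k}.$$

Apply (2.2) and let $\eta\to0$. ∎

For fixed $\psi$ or $\chi$, the number of cycles needed is thus of order $1+\kappa/m$, up to logarithmic factors, and does not depend on $N$. No embedding property and no condition on the sketched Ritz values is assumed. The constant and the exponent in condition (ii) have not been optimized. Its purpose is to remove $\kappa$ from the sketching dimension for all positive real matrices.

### 3.5. Convection–diffusion example

Consider the matrix of [13, Section 6.3], with diffusion coefficient $\nu>0$ and mesh width $h\le1/2$. Its Hermitian part is $H=(\nu+h/2)\Delta_h$, where $\Delta_h$ is the positive definite five-point Laplacian on the unit square. We have

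$$\lambda_{\min}(\Delta_h)=8h^{-2}\sin^2(\pi h/2)\ge16 .$$

The matrix $K$ is the difference of the centered difference operators in the two coordinate directions. A centered difference is the mean of two one-sided differences, so $\|Kv\|^2\le2v^*\Delta_hv$. Hence $\chi^2\le1/(8\nu^2)$, and condition (ii) gives a mesh-independent sketching dimension for every $\nu$.

For any positive real matrix, $\lambda\|v\|_H^2\le\lambda\|v\|\|Av\|\le\|Av\|^2$, and therefore $\|KA^{-1}\|\le\chi$. For the value $\nu=1$ used in [13], we may thus take $\tan\psi=1/\sqrt7<1/2$. By condition (i), $s=m+1$ rows suffice on every mesh and for every restart length.

## 4. Convergence analysis of the restarted sArnoldi method

In this section $A$ is Hermitian positive definite. The sArnoldi residual has an infinite second moment, so we follow the logarithms of its components instead.

Restrict $A$ to the invariant subspace generated by $b$. The restricted sketches are still Gaussian, and $\kappa$ does not increase. We may therefore assume that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda=\lambda_1<\dots<\lambda_n$, and that all entries of $b$ are nonzero. We write $r^{(i)}$ for the entries of a vector $r$. Constants in this section may depend on $A$, $m$, and $s$.

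### 4.1. The expected logarithm of the residual polynomial

Normalize the current residual so that $\|r\|=1$. Let $\phi_0=1,\phi_1,\dots,\phi_m$ be its orthonormal Lanczos polynomials. Let $V$ and $V_+$ have the columns $\phi_j(A)r$ for $j<m$ and $j\le m$, respectively.

The Lanczos relation reads $(A-zI)V=V_+T(z)$ with $T(z)$ of size $(m+1)\times m$. The vector $(\phi_0(z),\dots,\phi_m(z))$ spans the left null space of $T(z)$. The maximal minors of $T(z)$ are therefore $\pm\vartheta\phi_j(z)$, where $\vartheta$ is the product of its subdiagonal entries. For real $z$, this and the Cauchy–Binet formula give

$$
\begin{aligned}
\alpha(z)&:=\bigl(\det V^*(A-zI)V\bigr)^2=\vartheta^2\phi_m(z)^2,\\
\beta(z)&:=\det V^*(A-zI)^2V=\vartheta^2\sum_{j=0}^m\phi_j(z)^2 .
\end{aligned}
$$

By Lemma 2.1, the residual polynomial is $p=\tilde p/\tilde p(0)$, where

$$\tilde p=\vartheta\Bigl(\phi_m+\sum_{j<m}\xi_j\phi_j\Bigr).$$

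Given $\Gamma$, the value $\tilde p(z)$ is complex Gaussian with mean $\pm\sqrt\alpha$ and variance $(\beta-\alpha)/\Gamma$. Jensen's formula gives

$$U(z):=\mathbb E\log|\tilde p(z)|^2=\mathbb E\log\max\{\alpha,(\beta-\alpha)|\xi_0|^2\}.$$

Integrating the tail $\mathbb P\{|\xi_0|^2>y\}=(1+y)^{-(s-m+1)}$, we obtain

$$U=\log\alpha+\sum_{j>s-m}\frac{(1-\alpha/\beta)^j}j=\log\beta-\sum_{j=1}^{s-m}\frac{(1-\alpha/\beta)^j}j,\tag{4.1}$$

where the second expression also covers $\alpha=0$. The first expression increases with $\beta$, and the second increases with $\alpha$. Multiplying both $\alpha$ and $\beta$ by $c>0$ adds $\log c$ to $U$. Finally, $|U-\log\beta|\le C$.

**Lemma 4.1 (Drift of the components).** *Let $d=-2m\log(1-1/\kappa)$. The following statements hold uniformly in $r$.*

*(a) $U(-t)\ge U(0)$ for all $t\ge0$.*

*(b) $U(\lambda_i)-U(0)\le C$ for all $i$.*

*(c) For every $\eta>0$ there is $\delta>0$ such that $U(\lambda_i)-U(0)\le-d+\eta$ whenever $|r^{(j)}|\le\delta|r^{(i)}|$ for all $j<i$.*

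*Proof.* Both $\alpha(-t)$ and $\beta(-t)$ increase with $t$, which proves (a). Since $(A-\lambda_iI)^2\preceq\kappa^2A^2$, we have $\beta(\lambda_i)\le\kappa^{2m}\beta(0)$. This proves (b).

For (c), regard $\alpha$ and $\beta$ as functions of an arbitrary orthonormal matrix $V$. For $j\ge i$ we have $0\le\lambda_j-\lambda_i\le(1-1/\kappa)\lambda_j$. Hence, if the first $i-1$ rows of $V$ vanish,

$$\alpha(\lambda_i)\le e^{-d}\alpha(0),\qquad\beta(\lambda_i)\le e^{-d}\beta(0).$$

By compactness, there is $\delta_1>0$ such that these inequalities hold with $e^{-d+\eta}$ whenever those rows have norm at most $\delta_1$. In that case (4.1) gives the claim.

Otherwise, some row $j<i$ of $V$ has norm greater than $\delta_1$. Row $l$ of $V_+$ has squared norm $|r^{(l)}|^2\beta(\lambda_l)/\vartheta^2\le1$. Comparing rows $i$ and $j$ gives

$$\beta(\lambda_i)\le(\delta/\delta_1)^2\beta(\lambda_j)\le(\delta/\delta_1)^2\kappa^{2m}\beta(0).$$

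Since $|U-\log\beta|\le C$, the claim follows for sufficiently small $\delta$. ∎

### 4.2. Convergence for Stieltjes functions

**Theorem 4.2 (Convergence of the restarted sArnoldi method).** *Let $A$ be Hermitian positive definite, and let $s\ge m+1$. Almost surely, for every Stieltjes function $f$, all restarted sArnoldi approximations are defined and*

$$\limsup_{k\to\infty}\|f(A)b-f_k\|^{1/k}\le(1-1/\kappa)^m .$$

*Proof.* Let $U_j$ be the function $U$ of cycle $j$. For real $z$, write

$$\log|P_k(z)|^2=\sum_{j=1}^k\bigl(U_j(z)-U_j(0)\bigr)+N_k(z),$$

where $N_k(z)$ is a martingale. By Lemma 2.1 and (2.5), the variable $|\tilde p(z)|/\sqrt{\beta(z)}$ and its reciprocal have expectations bounded independently of $z$ and $r$. The increments of $N_k(z)$ therefore have a uniformly bounded conditional exponential moment. The exponential Markov inequality gives, for every $\eta>0$,

$$\mathbb P\{|N_k(z)|\ge\eta k\}\le2e^{-c_\eta k},\tag{4.2}$$

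with $c_\eta>0$ independent of $z$. In particular, $N_k(\lambda_i)=o(k)$ almost surely for all $i$.

*The residuals.* We prove by induction on $i$ that

$$\limsup_{k\to\infty}\frac1k\log|P_k(\lambda_i)|^2\le-d .\tag{4.3}$$

Fix $\eta>0$ and put $y_k=\log|P_k(\lambda_i)|^2+(d-\eta)k$. By the induction hypothesis, there is $k_0$ such that $r_k$ satisfies the condition of Lemma 4.1(c) whenever $k\ge k_0$ and $y_k>0$. For $i=1$ that condition is empty. At all such indices,

$$y_{k+1}-y_k\le N_{k+1}(\lambda_i)-N_k(\lambda_i).$$

Sum these inequalities from the last index in $[k_0,k]$ at which $y\le0$, or from $k_0$ if there is none. Use Lemma 4.1(b) for the first step. The result is

$$y_k\le\max\{y_{k_0},0\}+C+2\max_{j\le k}|N_j(\lambda_i)|=o(k).$$

Letting $\eta\to0$ proves (4.3). Hence $\limsup\|r_k\|^{1/k}\le e^{-d/2}=(1-1/\kappa)^m$.

*The shifts.* Lemma 4.1(a) and (4.2) give $\mathbb P\{|P_k(-t)|\le e^{-\eta k}\}\le2e^{-c_\eta k}$ for every $t\ge0$. We apply Lemma 2.2 with

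$$Z_j(t)=\frac{p_j(-t)}{(\lambda+t)^m},\qquad R(t)=(\lambda+t)^{km}.$$

Condition (2.3) is unchanged when $Z_j$ is multiplied by a nonzero random constant. It therefore suffices to verify (2.4) for $\tilde p(-t)/(\lambda+t)^m$.

Put $u=1/(\lambda+t)$. The vector $\Phi=(\vartheta u^m\phi_j(-t))_{j=0}^m$ is a polynomial of degree at most $m$ in $u\in(0,1/\lambda]$. Since $I\preceq u(A+tI)\preceq\kappa I$,

$$1\le\|\Phi\|^2=u^{2m}\beta(-t)\le\kappa^{2m}.$$

Equivalence of norms on polynomials of degree at most $m$ gives $\|d\Phi/du\|\le C$, and so $\|d\Phi/dt\|\le C(\lambda+t)^{-2}$. By (2.5), condition (2.4) holds with $\Theta$ a constant multiple of $(1+\Gamma^{1/2})(1+\Gamma^{-1/2})$ and $\omega(t)=C(\lambda+t)^{-2}$.

Lemma 2.2 now shows that all approximations are defined. With the Borel–Cantelli lemma, it also gives $\inf_{t\ge0}|P_k(-t)|\ge e^{-\eta k}/2$ for all large $k$. Apply (2.2) and let $\eta\to0$. ∎

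## 5. Sharpness of the assumptions

We return to the sHmArnoldi method and take $f(z)=1/z$, for which $f(A)b-f_k=A^{-1}r_k$. Both examples use $m+1$ distinct eigenvalues $\lambda_0,\dots,\lambda_m$. Here $|\lambda_0|=\delta$ is small and the others are fixed.

Let $c_j$ be the value at zero of the $j$th Lagrange polynomial for these nodes. Then

$$\frac1{c_0}=\prod_{j=1}^m\Bigl(1-\frac{\lambda_0}{\lambda_j}\Bigr),\qquad c_j=O(\delta)\quad(j\ge1).$$

Suppose that $r$ has nonzero eigenvector coordinates $r^{(0)},\dots,r^{(m)}$. For $r_+=p(A)r$, the constraint $p(0)=1$ is equivalent to $v^*r_+=1$, where $v^{(j)}=\overline{c_j/r^{(j)}}$. For $B\succ0$, the admissible residual of least $B$-norm is therefore

$$r_+=\frac{B^{-1}v}{v^*B^{-1}v}.\tag{5.1}$$

### 5.1. The angle and the rate

**Theorem 5.1 (Lower bound for redrawn sketches).** *Fix $m\ge1$, $s\ge m+1$, $\psi\in[0,\pi/2)$, and distinct positive numbers $a_1,\dots,a_m$. Let*

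$$A=\operatorname{diag}(\delta e^{i\psi},a_1e^{-i\psi},\dots,a_me^{-i\psi}),\qquad b=(1,\dots,1)^\top,$$

*so that $A$ is positive real and $\|KA^{-1}\|=\sin\psi$. There is a constant $C$, independent of $\delta$, such that for all small $\delta>0$, almost surely,*

$$\liminf_{k\to\infty}\frac1k\log\|r_k\|\ge-\delta\cos(2\psi)\sum_{j=1}^m\frac1{a_j}-C\delta^{3/2}.$$

*In particular, if $\psi>\pi/4$ and $\delta$ is small enough, the method diverges exponentially.*

*Proof.* Formula (5.1) with $B=I$ gives $\hat p(\lambda_0)=|v^{(0)}|^2/(c_0\|v\|^2)$. By Lemma 2.1,

$$\log|p_k(\lambda_0)|=-\log|c_0|-Y(r_{k-1})+\log|1+\zeta_k|,$$

where

$$Y(r)=\log\Bigl(1+\sum_{j\ge1}\Bigl|\frac{c_jr^{(0)}}{c_0r^{(j)}}\Bigr|^2\Bigr)$$

and the conditional law of $\zeta_k$ is invariant under rotations. The first term equals $-\delta\cos(2\psi)\sum_j1/a_j+O(\delta^2)$.

By (3.10), $\mathbb E\prod_{j\le k}|1+\zeta_j|^{-a}\le e^{a^2k}$ for $0<a\le1/2$. Markov's inequality and the Borel–Cantelli lemma, followed by $a\to0$, give

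$$\liminf_{k\to\infty}\frac1k\sum_{j\le k}\log|1+\zeta_j|\ge0 .$$

Both $Y(r)$ and $Y(r)^2$ are at most $C\delta^{3/2}\sum_{j\ge1}|r^{(0)}/r^{(j)}|^{3/2}$. This sum has finite expectation when the line through $r$ is uniformly distributed.

Given $r_{k-1}$, the line through $r_k$ is spanned by $(1,\xi)$ in an orthonormal basis of $\mathbb C^{m+1}$. The density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-s-1}$, whereas a uniform line corresponds to $(1+\|\xi\|^2)^{-m-1}$. The ratio of these densities is bounded. Hence the first two conditional moments of $Y(r_k)$ are at most $C\delta^{3/2}$. The strong law for martingales gives $\limsup k^{-1}\sum_{j<k}Y(r_j)\le C\delta^{3/2}$.

Adding the three contributions and using $\|r_k\|\ge|P_k(\lambda_0)|$ completes the proof. ∎

The example extends to any $N\ge m+1$ by repeating an eigenvalue and padding $b$ with zeros. Thus $\pi/4$ is the exact threshold for a sketching dimension that depends only on $m$ and $\psi$.

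The example also tests the rate. For $\psi=0$ and $a_j$ close to $1$, the decay exponent per cycle is at most about $m/\kappa$. For large $\kappa$, Theorem 3.5 guarantees about $\bigl(1-\frac1{2(s-m)}\bigr)m/\kappa$.

### 5.2. Reusing the sketch

The fixed-dimension algorithm in [13] uses one sketch for all cycles. The next result shows that Theorem 3.5 has no counterpart for that choice.

**Theorem 5.2 (Stagnation with a reused sketch).** *Let $S\in\mathbb C^{s\times N}$ have any distribution such that $m+1\le\operatorname{rank}S<N$ almost surely. For every $\eta>0$ there are a nonrandom Hermitian positive definite matrix $A$ and a nonrandom vector $b$ with the following property. With probability at least $1-\eta$, the sHmArnoldi residuals defined by (2.1) with $S_k=S$ converge to a nonzero vector, and all subspaces $\mathcal K_{m+1}(A,r_k)$ coincide.*

*Proof.* For an orthonormal matrix $U\in\mathbb C^{N\times(m+1)}$, put $B=U^*S^*SU$, with indices $0,\dots,m$. We first choose $U$ so that, almost surely, $B$ is invertible and $B^{-1}e_0$ has no zero entry.

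For fixed $S$, the determinant of $B$ and the entries of its adjugate are real analytic functions on the connected manifold of such matrices $U$. The determinant is not identically zero, since $\operatorname{rank}S\ge m+1$.

Suppose that an off-diagonal entry of the adjugate vanished identically. Replacing $U$ by $UW$ for all unitary $W$ would show that the adjugate is always a scalar matrix. Then $B$ would be scalar whenever it is invertible, and by density for all $U$. This would make $S^*S$ scalar, contrary to the rank assumption. Almost every $U$ therefore has the required property for this $S$. Fubini's theorem provides one $U$ that works for almost every $S$.

Fix distinct positive $\lambda_1,\dots,\lambda_m$, and set

$$A=U\operatorname{diag}(\delta,\lambda_1,\dots,\lambda_m)U^*+(I-UU^*),\qquad b=U(1,\dots,1)^\top .$$

In the coordinates given by $U$, a cycle is the map (5.1). It induces a map $\Psi_\delta$ on the ratios $y=(r^{(j)}/r^{(0)})_{j=1}^m$. The vector $v$ is proportional to

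$$\Bigl(1,\ \overline{c_1/(c_0y^{(1)})},\ \dots,\ \overline{c_m/(c_0y^{(m)})}\Bigr).$$

As $\delta\to0$, the map $\Psi_\delta$ therefore converges to a constant $y_*$, together with its first real derivatives, uniformly on compact subsets of $(\mathbb C\setminus\{0\})^m$. The entries of $y_*$ are the ratios of $B^{-1}e_0$, so they are nonzero.

Choose a closed ball in $(\mathbb C\setminus\{0\})^m$ centered at $y_*$. For all $\delta$ below a positive threshold depending on $S$, the map $\Psi_\delta$ is a contraction of this ball and sends $(1,\dots,1)$ into it. The directions of $r_k$ then converge geometrically. All coordinates remain nonzero, so $\mathcal K_{m+1}(A,r_k)=\operatorname{range}U$ for every $k$.

Let $\theta_k$ be the angle between the lines through $Sr_{k-1}$ and $Sr_k$. Since $Sr_k\perp S(r_{k-1}-r_k)$,

$$\|Sr_k\|=\|Sr_{k-1}\|\cos\theta_k,\qquad\|S(r_k-r_{k-1})\|=\|Sr_{k-1}\|\sin\theta_k .$$

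No $Sr_k$ vanishes, and $\theta_k$ decays geometrically. Thus $Sr_k$ has a nonzero limit. So does $r_k$, because $S$ is injective on $\operatorname{range}U$. Finally, choose $\delta$ so small that it lies below the threshold with probability at least $1-\eta$. ∎

In this example, a sketch that embeds the first Krylov subspace embeds all later ones with the same distortion. The stagnation is therefore not caused by a loss of the embedding property. On the same problem, $m+1$ redrawn Gaussian rows give convergence.

## 6. Conclusions

With redrawn Gaussian sketches, the sketching dimension of the restarted sHmArnoldi method is governed by the departure of $A$ from a Hermitian matrix and not by its condition number. A multiple of $m$ that depends only on the Péclet number suffices for every positive real matrix. Below the sharp angle $\pi/4$, a bounded number of rows beyond $m$ suffices. The restarted sArnoldi method converges with $m+1$ rows for Hermitian positive definite matrices. A reused sketch, in contrast, can cause stagnation even when it embeds the Krylov subspace of every cycle.

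The convergence results concern dense complex Gaussian sketches, exact arithmetic, and exact quadrature. They do not cover the sparse sign matrices used in [13], for which sketched least squares is generally biased. The boundary case $\psi=\pi/4$, the optimal power of $\chi$, and the sArnoldi method for non-Hermitian matrices are also left open.

## References

[1] D. C. Ahfock, W. J. Astle, and S. Richardson, *Statistical properties of sketching algorithms*, Biometrika, 108 (2021), pp. 283–297.

[2] O. Balabanov and L. Grigori, *Randomized Gram–Schmidt process with application to GMRES*, SIAM J. Sci. Comput., 44 (2022), pp. A1450–A1474.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] L. Burke, S. Güttel, and K. M. Soodhalter, *GMRES with randomized sketching and deflated restarting*, arXiv:2311.14206, 2023.

[5] M. Eiermann and O. G. Ernst, *A restarted Krylov subspace method for the evaluation of matrix functions*, SIAM J. Numer. Anal., 44 (2006), pp. 2481–2504.

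[6] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.

[7] D. C.-L. Fong and M. Saunders, *CG versus MINRES: An empirical comparison*, SQU J. Sci., 17 (2012), pp. 44–62.

[8] A. Frommer and U. Glässner, *Restarted GMRES for shifted linear systems*, SIAM J. Sci. Comput., 19 (1998), pp. 15–26.

[9] A. Frommer, S. Güttel, and M. Schweitzer, *Efficient and stable Arnoldi restarts for matrix functions based on quadrature*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 661–683.

[10] A. Frommer, S. Güttel, and M. Schweitzer, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1602–1624.

[11] L. Grigori, D. Kressner, N. Shao, and I. Simunec, *Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions*, arXiv:2601.10248, 2026.

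[12] N. L. Guidotti, P.-G. Martinsson, J. A. Acebrón, and J. Monteiro, *Accelerating a restarted Krylov method for matrix functions with randomization*, arXiv:2503.22631, 2025.

[13] S. Güttel, J. Liu, and L. Nyman, *Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions*, arXiv:2607.10354, 2026.

[14] S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 1073–1095.

[15] L. Ma, Q. Li, and P. Drineas, *The advantages of fresh sketching for ridge regression*, arXiv:2609.38565, 2026.

[16] Y. Nakatsukasa and J. A. Tropp, *Fast and accurate randomized algorithms for linear systems and eigenvalue problems*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1183–1214.

[17] Y. Zhou and F. Tisseur, *Ritz-value perturbations under Gaussian sketching*, arXiv:2612.15589, 2026.
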